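# Tight Coreset Bounds for Models Trained on Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coreset-based active learning relies on bounds that compare the loss on a full dataset with the loss on a small weighted subset. The bound of Chiu et al. for wireless body area networks (WBANs) allows non-i.i.d. samples and noisy labels. However, it covers only a model fixed before the labels are seen, and it can fail for the model trained on the coreset. Under slightly weaker assumptions, we prove a two-sided bound that holds for all models at once. It is governed by the *isolation* of the coreset, a weighted sum of nearest-neighbor distances. For every coreset with nearest-neighbor weights, its additive error is optimal under these assumptions up to a universal constant, whatever the dimension, number of classes, weights and confidence level. The bound also yields an online sampling rule that improves polynomially on a fixed weight cap for skewed streams.

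## 1 Introduction

When labels are expensive and arrive late, as in health monitoring, a learner must choose its training samples from their features alone. A *coreset* does this by letting each selected sample stand for a cluster of similar ones. The guarantee that matters concerns the model trained on the coreset.

That model depends on the coreset's labels and can fit their noise. We determine how much loss this can hide. Once a constant factor on the training loss is allowed, the answer depends on how far a coreset point can be from the other points that carry its label.

### 1.1 Related Work

**Coreset bounds.** Sener and Savarese [2] introduced the covering-radius bound. Chiu et al. [1] found a gap in its proof and proved a corrected, more general bound for a fixed model. Other works replace the radius by a transport cost [4, 5] or estimate a fixed model's loss by sensitivity sampling [6].

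The closest later work is by Equilbey [3]. It treats trained models when the labels are deterministic at the coreset points or the conditional risk vanishes there, and it shows that zero training loss alone does not justify [2]. It also observes that the radius can be replaced by a mean distance and the class count $C$ by $C/2$; we use both refinements. Under general label noise, its bound pays the impurity of the clusters, which does not vanish as the coreset grows. The bound of [7] similarly involves the label uncertainty at the coreset points. *We allow arbitrary noise and obtain a term that depends only on geometry and weights.*

**Uniform convergence.** Additive bounds for Lipschitz losses follow from Rademacher or Wasserstein estimates [8, 9, 10]. Boedihardjo [11] characterizes the mean Wasserstein error of any empirical measure up to polylogarithmic factors. *With $m$ labels, such bounds remain of order at least $m^{-1/2}$ even at zero training loss, whereas ours can be of order $1/m$.*

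**Multiplicative bounds.** Trading a factor on the training loss for a smaller additive term is a classical idea [12]. We use offset symmetrization [13, 14], a form of Maurey's convex concentration inequality [15], and standard net and Vitali covering arguments. Our offset process is dual to matching with excess supply, which Kanoria [16] studied for uniform points in a cube. Sums of nearest-neighbor distances also occur in dispersion problems [17]. *To our knowledge, no earlier multiplicative bound is tight to a universal constant on each weighted coreset.*

### 1.2 Summary of Contributions

1) We extend the main bound of [1] from one model to all models and make it two-sided (Theorem 3.1).

2) We prove a matching lower bound on every coreset with nearest-neighbor weights (Theorem 3.2). This determines the worst-case loss of a model with zero training loss, which is the case addressed in [2] and [1, Remark 2].

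3) We give an online algorithm that selects samples from arbitrary forecasts, with a guarantee for the trained model (Theorem 4.1).

**Roadmap.** Section 2 fixes the setting, Section 3 states the bounds, Section 4 gives the algorithm, Section 5 compares rates, and Section 6 concludes. **The proofs are in Appendix A.**

## 2 Background and Formulation

### 2.1 Target Model

Inputs lie in $\mathcal X\subseteq\mathbb R^d$ and labels in $\mathcal Y=\{1,\dots,C\}$, with $C\ge2$. The label of $x$ has law $\eta(x)=(\eta_c(x))_c$. A model $w\in\mathcal W$ incurs loss $l(x,y;w)$.

The dataset is $P=\{x_i\}_{i=1}^n$, with labels $y_i$. The coreset is $S=\{s_j\}_{j=1}^m$, with labels $\tilde y_j$. Sample $x_i$ is represented by $s_{j_i}$, at distance $\delta_i=\|x_i-s_{j_i}\|$. The *cluster* of $s_j$ consists of the $u_j\ge1$ samples it represents. Put $q_j=u_j/n$ and

$$R_P(w)=\frac1n\sum_i l(x_i,y_i;w),\qquad R_S(w)=\sum_j q_j\,l(s_j,\tilde y_j;w).$$

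All probabilities are conditional on the unlabeled data and the assignment $i\mapsto j_i$.

### 2.2 Background on the Fixed-Model Bound

We use the following **assumptions**:

- **(A1)** The $y_i$ are independent with laws $\eta(x_i)$, and the $\tilde y_j$ are independent with laws $\eta(s_j)$. The two families may be independent of each other, as in [1], or may share labels.
- **(A2)** $0\le l\le L$.
- **(A3)** Each $l(\cdot,c;w)$ is $\lambda_l$-Lipschitz, where $\lambda_l>0$.
- **(A4)** $|\eta_c(x_i)-\eta_c(s_{j_i})|\le\lambda_\eta\delta_i$ for all $i$ and $c$.

These are the assumptions of [1], except that (A4) is required only within clusters, as in [3]. With $\delta=\max_i\delta_i$, Theorem 3.1 of [1] states that each *fixed* $w$ satisfies, with probability at least $(1-\gamma)^2$,

$$R_P(w)\le R_S(w)+\delta(\lambda_l+\lambda_\eta LC)+L\big(n^{-1/2}+\|q\|_2\big)\sqrt{\log(2/\gamma)/2}.\tag{1}$$

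### 2.3 Problem: A Bound for the Trained Model

Given $(P,S)$, we seek the smallest $B$ for which the assumptions guarantee, with probability at least $1-\gamma$, that $R_P(w)\le 2R_S(w)+B$ for **all** $w$. We also want to replace the factor $2$ by any $1+\alpha$.

## 3 Theoretical Foundation

### 3.1 Uniform Approximation Error Bound

Let $\rho(x,x')=\min\{L,\lambda_l\|x-x'\|\}$. For a set $A$ of coreset indices, let $\rho(x,A)=\min_{j\in A}\rho(x,s_j)$, with $\rho(x,\emptyset)=L$.

**Definition 1.** For $\tau\ge0$, let

$$\xi(\tau)=\max_{A_1,\dots,A_C}\ \sum_{c=1}^C\sum_{j\in A_c}q_j\big(\rho(s_j,A_c\setminus\{j\})-\tau\big)_+,$$

where the maximum is over disjoint subsets of $\{1,\dots,m\}$. The *isolation* of the coreset is $\Xi=\xi(0)$.

Thus $\Xi$ is the largest weighted sum, over partial labelings, of the distance from each point to the nearest other point with its label. For small $\alpha$ we also use the refinement

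$$\Xi_k=\inf_{\tau\ge0}\big(\tau+k\,\xi(\tau)\big)\le k\Xi,\qquad \Psi(\alpha)=\sum_{i=0}^{\lfloor\log_2(1/\alpha)\rfloor}2^{-i}\,\Xi_{4^i}\le\frac{2\Xi}{\alpha}.$$

The coverage term is $\Delta=\Delta_l+\Delta_\eta$, where

$$\Delta_l=\frac1n\sum_i\min\{L,\lambda_l\delta_i\},\qquad \Delta_\eta=\frac Ln\sum_i\min\{1,\lfloor C/2\rfloor\lambda_\eta\delta_i\}.$$

It never exceeds the $\delta$ term of (1). Finally, let $q_{[h]}$ be the sum of the $h$ largest weights, equal to $1$ if $h\ge m$. Put

$$h=\lceil\log_2(1/\gamma)\rceil,\qquad \Gamma=L\min\big\{q_{[h]}/\alpha,\ \sqrt h\,\|q\|_2\big\}.$$

**Theorem 3.1.** *There is a universal constant $c_0$ with the following property. Assume (A1)–(A4), and let $\alpha\in(0,1]$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, every $w\in\mathcal W$ satisfies*

$$R_P(w)\le(1+\alpha)\big(R_S(w)+\Delta\big)+c_0\big(\Psi(\alpha)+\Gamma\big),\tag{2}$$

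*and also the same inequality with $R_P$ and $R_S$ exchanged. In particular, for $\alpha=1$,*

$$R_P(w)\le 2R_S(w)+2\Delta+c_0\big(\Xi+Lq_{[h]}\big).\tag{3}$$

*Remark 1:* If $\mathcal W$ is a single model, the proof gives (2) without $\Psi$. Letting $\alpha\to0$ then recovers (1) up to a universal constant in the deviation term.

*Remark 2:* If $\hat w$ minimizes $R_S$, the two directions combine to give

$$R_P(\hat w)\le(1+3\alpha)\inf_wR_P(w)+6\Delta+3c_0\big(\Psi(\alpha)+\Gamma\big).$$

So training on the coreset is competitive with training on all the data.

### 3.2 Matching Lower Bound

**Theorem 3.2.** *Fix any $P$, any distinct points $s_1,\dots,s_m$, any $C,L,\lambda_l,\lambda_\eta$, and $\gamma<1/8$. Represent each sample by its nearest coreset point, breaking ties by index. Suppose either that the two label families are independent, or that $S\subseteq P$ shares its labels with $P$ and every $u_j\ge2$. Then there are $\eta$ and $l$ satisfying (A1)–(A4), and a model $\hat w$ determined by the coreset labels, such that $R_S(\hat w)=0$ always and*

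$$\Pr\Big\{R_P(\hat w)\ge\tfrac1{256}\big(\Delta+\Xi+Lq_{[h]}\big)\Big\}>\gamma.$$

Hence the answer to the problem of Section 2.3 is $B=\Theta(\Delta+\Xi+Lq_{[h]})$ on every such instance. Replacing the factor $2$ by a larger one does not help.

The model used in the proof is

$$l(x,c;\hat w)=\rho(x,T_c),\qquad T_c=\{j:\tilde y_j=c\}.\tag{4}$$

*Remark 3:* Some regression functions in the proof are constant on each cluster and need not be $\lambda_\eta$-Lipschitz across clusters. The isolation term cannot be dropped under the global Lipschitz assumption of [1] either. Take $\eta\equiv(1/C,\dots,1/C)$ and independent label families. If the open ball of radius $r$ around a sample contains at most $C$ coreset points, the sample's label is absent from that ball with probability at least $(1-1/C)^C\ge1/4$. Its expected loss under (4) is then at least $\min\{L,\lambda_lr\}/4$.

Now let $P$ consist of equally many copies of $m$ coreset points at mutual distance at least $L/\lambda_l$. Then $\delta=0$, $R_S(\hat w)=0$ and $\mathbb ER_P(\hat w)\ge L/4$, while the right side of (1) tends to zero with $m$. Thus (1) cannot be applied to a trained model, as is done in [1, Remark 2].

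### 3.3 Implication on Coreset Construction

Bound (1) suggests minimizing the radius together with $\|q\|_2$. For a trained model, the objective is instead $\Delta+\Xi$. The second term has simple upper bounds.

**Corollary 3.3.** *Let $\theta=C\|q\|_\infty$.*

*(a) If $S$ lies in a ball of radius $R>0$ in $\mathbb R^d$, then*

$$\Psi(\alpha)\le(8\lambda_lR+L)\cdot\begin{cases}2\theta/\alpha,&d=1,\\ \sqrt\theta\,\log_2(2/\alpha),&d=2,\\ 5\theta^{1/d},&d\ge3.\end{cases}$$

*(b) If a path of length $\ell$ visits all of $S$, then $\Xi\le\theta(L+2\lambda_l\ell)$.*

*(c) If the coreset indices are partitioned into groups $g$ with anchors $a_g\in\mathbb R^d$, then*

$$\Xi\le2\lambda_l\sum_g\sum_{j\in g}q_j\|s_j-a_g\|+LC\sum_g\max_{j\in g}q_j.$$

Part (b) applies to the trajectory of a sensor stream in any dimension. Part (c) shows that the largest weight in each region matters, so a single global cap on the weights can be wasteful.

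## 4 Algorithm Design

### 4.1 Sampling with Growing Weights

As in [1], the coordinator sees a forecast $\hat x_i$ and decides whether to collect $x_i$. We keep the coverage test of [1] but let the weight cap grow separately in each region.

> **Algorithm 1** (input: a radius $\delta_0$ and an integer $\kappa\ge1$). For each epoch $i$:
>
> 1. Assign $i$ to a group whose anchor is within $\delta_0$ of $\hat x_i$. If there is none, open a group with anchor $\hat x_i$.
> 2. The arrivals to each group are split into consecutive blocks of lengths $\kappa,2\kappa,3\kappa,\dots$. If $i$ starts a block, collect $x_i$.
> 3. Represent $x_i$ by the first sample of its block.

### 4.2 Complexity Analysis

With $N$ groups, each epoch takes $O(dN)$ time. Besides the coreset, the algorithm stores one anchor and one counter per group. It does not need to know $n$.

### 4.3 Performance Analysis

Let group $g$ receive $n_g$ samples, and put $H=\sum_g\sqrt{n_g/n}\le\sqrt N$. Let $e_i$ and $e_i'$ be the norms of the forecast errors of $x_i$ and of its representative. Put $\bar e=\frac1n\sum_i(e_i+e_i')$.

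**Theorem 4.1.** *Algorithm 1 collects at most $N+H\sqrt{2n/\kappa}$ samples. Under (A1)–(A4), for any $\alpha\in(0,1]$, with probability at least $1-\gamma$ every $w$ satisfies*

$$R_P(w)\le(1+\alpha)R_S(w)+\frac{O(1)}\alpha\Big[(\lambda_l+\lambda_\eta LC)(\delta_0+\bar e)+L(CH+h)\sqrt{\kappa/n}\Big],$$

*where the implied constant is universal.*

*Remark:* Suppose the stream visits $N$ states at mutual distance at least $L/\lambda_l$, the forecasts are exact, and $\delta_0=0$. Any coreset with $\delta=0$ and $m_g$ points at state $g$ has $\Xi\ge L\sum_gn_g/(nm_g)\ge LH^2/m$, by the Cauchy–Schwarz inequality. If every $n_g\ge\kappa$, Algorithm 1 has $m\le2.5H\sqrt{n/\kappa}$, so (9) below gives $\Xi\le5LCH^2/m$. Its isolation is then optimal up to the factor $5C$.

## 5 Performance Evaluation

Our comparison is analytical; we ran no experiments.

**Comparison of bounds.** Take equal weights and zero training loss, and fix $L,\lambda_l,C,\gamma$. The table gives the order of the error beyond the coverage term. The last column follows from (3) and Corollary 3.3. Bound (1) gives $m^{-1/2}$ in every row, but only for a fixed model.

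| Support of the coreset | Additive uniform bounds [8–10] | Bound (3) |
|---|---|---|
| Curve of bounded length | $m^{-1/2}$ | $1/m$ |
| $N$ separated states | $\sqrt{N/m}$ | $N/m$ |
| Bounded planar set | $\sqrt{\log m/m}$ | $m^{-1/2}$ |
| Bounded set, $d\ge3$ | $m^{-1/d}$ | $m^{-1/d}$ |

For arbitrary training loss, optimizing $\alpha$ in (2) recovers the middle column, except for an extra factor $\sqrt{\log m}$ in the plane.

**Comparison of algorithms.** Take one dominant state and $K$ rare states of frequency $1/K^2$ each, separated as above. Let the forecasts be exact, $n\gg K^4$, and the budget be $m=K^2$. A fixed cap as in [1] must then be at least $n/K^2$. Each rare state receives one sample, so $\Xi\ge L/\sqrt m$. Since $H\le2$, Algorithm 1 meets the budget with $\kappa=\Theta(n/K^4)$ and attains $\Xi=O(LC/m)$.

## 6 Conclusion

We extended the bound of [1] to all models and determined its optimal additive error up to a universal constant, which is large and has not been optimized. The optimality statement concerns a constant factor on the training loss and the worst case allowed by (A1)–(A4). We do not claim instance-wise optimality as $\alpha\to0$, for a particular loss, or under a global Lipschitz condition on $\eta$.

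## A Appendix

### A.1 Supporting Lemmas

A *system* is a finite family of points $s_j$, with repetitions allowed, and positive weights $q_j$ of sum at most $1$. We define $\xi$, $\Xi_k$ and $\Psi$ for a system as in Section 3.1, and write $\rho(i,j)=\rho(s_i,s_j)$. Let $\mathcal F$ be the set of functions $f$ from the indices to $[0,L]$ with $|f(i)-f(j)|\le\rho(i,j)$. The $\epsilon_j$ are independent uniform signs.

**Lemma A.1.** *There is a universal constant $c_1$ such that, for every system, all disjoint index sets $T_1,\dots,T_C$ and all $\alpha\in(0,1]$,*

$$\sum_c\mathbb E\sup_{f\in\mathcal F}\sum_{j\in T_c}q_j\Big(\epsilon_j-\frac\alpha{16}\Big)f(j)\le c_1\Psi(\alpha).$$

*Proof.* **Step 1: nets ordered by weight.** Let $t_p=8^{-p}L$ for $p\ge0$. We build the following structure separately in each nonempty $T_c$.

Choose $p_0$ so that $t_{p_0}$ is smaller than every positive distance. For $p\ge p_0$, let $N_p$ contain one fixed heaviest index from each set of coincident points. Let $z_p(j)$ be the index chosen for the location of $j$.

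For $p<p_0$, scan $N_{p+1}$ in order of nonincreasing weight. Put an index in $N_p$ if it is farther than $t_p$ from all indices already there; it is then its own parent. Otherwise, its parent is an index already in $N_p$ within distance $t_p$. Let $z_p(j)$ be the parent of $z_{p+1}(j)$.

Members of $N_p$ are more than $t_p$ apart, and

$$\rho(z_p(j),z_{p+1}(j))\le t_p,\qquad \rho(j,z_p(j))\le\tfrac87t_p,\qquad q_j\le q_{z_p(j)}.$$

A *node* is a pair $v=(p,z)$ with $p\ge1$ and $z\in N_p$. It has scale $t_v=t_p$ and center $z_v=z$. Its *cell* and *ball* are

$$Q_v=\{j\in T_c:z_p(j)=z\},\qquad B_v=\{j\in T_c:\rho(j,z)\le t_p/2\}.$$

At each level, the cells are pairwise disjoint, and so are the balls. Writing $q(A)=\sum_{j\in A}q_j$, put

$$M_v=q(Q_v)+q(B_v),\qquad k_v=M_v/q_{z}\ge2,\qquad X_v=\sum_{j\in Q_v}q_j\epsilon_j.$$

**Step 2: decomposing $f$.** For $f\in\mathcal F$, let $f_p(j)=(f(z_p(j))-2t_p)_+$. Then $f_0=0$ and $f_p\to f$. The difference $f_p-f_{p-1}$ is constant on each level-$p$ cell. It lies in $[0,22t_p]$, because $|f(z_p(j))-f(z_{p-1}(j))|\le8t_p$ and $2t_{p-1}-2t_p=14t_p$. Hence, on $T_c$,

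$$f=\sum_vb_v\mathbf 1_{Q_v},\qquad 0\le b_v\le22t_v.$$

If $b_v>0$, then $f(z_v)>2t_v$, so $f>\frac67t_v$ on $Q_v\cup B_v$. Each index lies in one cell and at most one ball per level. Therefore

$$\sum_{v:\,b_v>0}t_vM_v\le2\sum_{j\in T_c}q_j\sum_{p:\,t_p<7f(j)/6}t_p\le3\sum_{j\in T_c}q_jf(j).$$

Let $\sigma=\alpha/1056$, so that $22\cdot3\cdot\sigma=\alpha/16$. Using $X_v\le(X_v-\sigma M_v)_++\sigma M_v$, we obtain

$$\sum_{j\in T_c}q_j\Big(\epsilon_j-\frac\alpha{16}\Big)f(j)\le22\sum_{v\text{ in }T_c}t_v(X_v-\sigma M_v)_+.\tag{5}$$

The right side does not depend on $f$.

**Step 3: a packing estimate.** We claim that, summing over the nodes of all the $T_c$,

$$\sum_{v:\,k_v\le k}t_vM_v\le19\,\Xi_k\qquad(k\ge1).\tag{6}$$

Fix $\tau\ge0$. The masses $M_v$ at one level sum to at most $2$. So nodes with $t_v\le8\tau$ contribute at most $2\cdot\frac87\cdot8\tau\le19\tau$.

Within each $T_c$, scan the nodes with $k_v\le k$ and $t_v>8\tau$ in order of nonincreasing scale. If $\rho(z_v,z_{v'})\le t_{v'}/4$ for some previously selected $v'$, charge $v$ to one such $v'$. Otherwise, select $v$.

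Centers at one level are more than their scale apart, so a node $v$ charged to $v'$ has $t_v\le t_{v'}/8$. Its cell and ball lie within distance $t_{v'}/4+t_{v'}/7$ of $z_{v'}$, hence inside $B_{v'}$. The nodes charged to $v'$ therefore have total mass at most $2M_{v'}$ per level. Together they contribute at most $\frac27t_{v'}M_{v'}$.

Let $A_c\subseteq T_c$ be the set of selected centers. Any two selected nodes $v,v'$ have centers more than $\max\{t_v,t_{v'}\}/4$ apart. In particular the centers are distinct, and

$$\rho(s_{z_v},A_c\setminus\{z_v\})-\tau\ge t_v/8.$$

This also holds when $|A_c|=1$. Since $M_v\le kq_{z_v}$, the scanned nodes contribute at most

$$\tfrac97\,k\sum_{v\text{ selected}}t_vq_{z_v}\le\tfrac{72}7\,k\,\xi(\tau).$$

Adding the two contributions and taking the infimum over $\tau$ proves (6).

**Step 4: summation.** We have $\sum_{j\in Q_v}q_j^2\le q_{z_v}M_v=M_v^2/k_v$. Hoeffding's inequality gives

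$$\mathbb E(X_v-\sigma M_v)_+\le M_v\int_\sigma^\infty e^{-k_vx^2/2}\,dx\le2M_v\,k_v^{-1/2}e^{-k_v\sigma^2/2}.$$

Group the nodes by $4^{i-1}<k_v\le4^i$, for $i\ge1$. By (5) and (6), the left side of the lemma is at most

$$22\cdot76\sum_{i\ge1}2^{-i}\,\Xi_{4^i}\,e^{-4^i\sigma^2/8}.$$

Let $I=\lfloor\log_2(1/\alpha)\rfloor$. The terms with $i\le I$ sum to at most $\Psi(\alpha)$. For $r\ge1$, the definition gives $\Xi_{4^{I+r}}\le4^r\Xi_{4^I}$. Also $2^I\sigma\ge1/2112$. The remaining terms therefore sum to at most

$$2^{-I}\Xi_{4^I}\sum_{r\ge1}2^r\exp\!\Big(-\frac{4^r}{8\cdot2112^2}\Big),$$

which is at most a universal constant times $\Psi(\alpha)$. ∎

The next lemma is a form of Maurey's inequality [15]. We include a proof for completeness.

**Lemma A.2.** *For any nonempty bounded set of pairs $(v,b)\in\mathbb R^m\times\mathbb R$,*

$$\log\mathbb E\exp\sup_{(v,b)}\big[\langle v,\epsilon\rangle-b-2\|v\|_2^2\big]\le\mathbb E\sup_{(v,b)}\big[\langle v,\epsilon\rangle-b\big].$$

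*Proof.* First let $m=1$. Write $\sup(\pm v-b)=M\pm x$, where by symmetry $x\ge0$. The supremum on the left is at most $M-x$ at $\epsilon=-1$. At $\epsilon=1$ it is at most

$$M+\sup_{v\in\mathbb R}\big[\min\{x,2v-x\}-2v^2\big].$$

If $x>1/2$, this is at most $M$ and the claim follows. If $x\le1/2$, it is at most $M+x-2x^2$, and

$$e^{x-2x^2}+e^{-x}\le(1+x-x^2)+(1-x+x^2/2)\le2.$$

For $m>1$, write $\epsilon=(\epsilon_1,\epsilon')$ and $G=\sup[\langle v,\epsilon\rangle-b-2v_1^2]$. By induction, the left side is at most $\log\mathbb E_{\epsilon_1}\exp(\mathbb E_{\epsilon'}G)$. By convexity of log-sum-exp, this is at most $\mathbb E_{\epsilon'}\log\mathbb E_{\epsilon_1}e^G$. Now apply the case $m=1$. ∎

**Lemma A.3.** *Give a system independent labels $y_j$ with arbitrary laws, and assume (A2)–(A3). Let $\hat R(w)=\sum_jq_jl(s_j,y_j;w)$, $\bar R(w)=\mathbb E\hat R(w)$, $a=\alpha/8$ and $t>0$. Each of the inequalities*

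$$(1-a)\bar R\le(1+a)\hat R+E,\qquad(1-a)\hat R\le(1+a)\bar R+E\tag{7}$$

*holds for all $w$ simultaneously with probability at least $1-e^{-t}$, where*

$$E=2c_1\Psi(\alpha)+L\min\big\{4t\|q\|_\infty/a,\ 3\sqrt t\,\|q\|_2\big\}.$$

*If $\mathcal W$ is a single model, the term in $\Psi$ can be omitted.*

*Proof.* Let $y'$ be an independent copy of $y$. Put $g_j=q_jl(s_j,y_j;w)$, $g'_j=q_jl(s_j,y'_j;w)$, and

$$Z=\sup_w\sum_j\big[(g_j'-g_j)-a(g_j+g_j')\big].$$

Apply Jensen's inequality conditionally on $y$ or on $y'$. For $\beta>0$, it shows that both $\sup_w[(1-a)\bar R-(1+a)\hat R]$ and $\sup_w[(1-a)\hat R-(1+a)\bar R]$ have moment generating function at most $\mathbb Ee^{\beta Z}$.

Exchanging $y_j$ and $y_j'$ at random shows that $Z$ has the law of $Z_a$, where

$$Z_a=\sup_w\sum_j\big[\epsilon_j(g_j'-g_j)-a(g_j+g_j')\big].$$

Fix $y$ and $y'$. The sum defining $Z_{a/2}$ equals

$$\sum_j(\epsilon_j-\alpha/16)g_j'+\sum_j(-\epsilon_j-\alpha/16)g_j.$$

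Split the first sum by the value of $y_j'$ and the second by the value of $y_j$. Each map $j\mapsto l(s_j,c;w)$ lies in $\mathcal F$, so Lemma A.1 gives $\mathbb E_\epsilon Z_{a/2}\le D:=2c_1\Psi(\alpha)$. For a single model we may take $D=0$.

Apply Lemma A.2 with $v=\beta(g'-g)$ and $b=\frac{\beta a}2\sum_j(g_j+g_j')$, in two ways.

- For $\beta=a/(4L\|q\|_\infty)$ we have $2\|v\|_2^2\le b$. Hence $\log\mathbb E_\epsilon e^{\beta Z_a}\le\beta D$.
- For any $\beta>0$ we have $\|v\|_2\le\beta L\|q\|_2$ and $Z_a\le Z_{a/2}$. Hence $\log\mathbb E_\epsilon e^{\beta Z_a}\le\beta D+2\beta^2L^2\|q\|_2^2$.

Average over $y,y'$ and apply Markov's inequality, taking $\beta=\sqrt{t/2}/(L\|q\|_2)$ in the second case. The two cases give the two terms of the minimum. ∎

### A.2 Supporting Proofs

*Proof of Theorem 3.1.* If $h\ge m$, then $\Gamma\ge L$ and the claim is trivial. Assume $h<m$, and let $t=\log(4/\gamma)\le3h$ and $a=\alpha/8$. All implied constants below are universal.

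**The coreset.** We claim that each inequality in (7) holds for $\hat R=R_S$ with $E=O(\Psi(\alpha)+\Gamma)$, except with probability $\gamma/4$. If $\Gamma=L\sqrt h\|q\|_2$, this is Lemma A.3. Otherwise, apply the lemma after removing the $h$ heaviest points. This does not increase $\Psi$, and the remaining weights are at most $q_{[h]}/h$. Restoring the points adds at most $Lq_{[h]}\le\Gamma$ to each left side and does not decrease the right sides.

**The dataset.** Form a system of $n$ points of weight $1/n$, placing point $i$ at $s_{j_i}$ with label $y_i$. Its loss is

$$R^\circ(w)=\frac1n\sum_il(s_{j_i},y_i;w).$$

Its function $\xi^\circ$ is at most $\xi$. To see this, take disjoint sets $A_c^\circ$ in this system, and let $r_i$ be the $\rho$-distance from $i\in A_c^\circ$ to $A_c^\circ\setminus\{i\}$. From each cluster that meets $\bigcup_cA_c^\circ$, choose an index $i$ with the largest $r_i$. If $i\in A_c^\circ$, put $j=j_i$ in $A_c$. The sets $A_c$ are disjoint, and $\rho(s_j,A_c\setminus\{j\})\ge r_i$. The cluster contributed at most $q_j(r_i-\tau)_+$ to the original sum, which proves $\xi^\circ\le\xi$.

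Since every $u_j\ge1$, we also have $h/n\le q_{[h]}$ and $n^{-1/2}\le\|q\|_2$. So Lemma A.3 gives (7) for $\hat R=R^\circ$, again with $E=O(\Psi(\alpha)+\Gamma)$.

**Combining the two.** With probability at least $1-\gamma$, all four inequalities hold with a common $E$ of this order. By (A2)–(A3), $|R_P-R^\circ|\le\Delta_l$.

The vector $\eta(x_i)-\eta(s_{j_i})$ sums to zero, and either its positive or its negative coordinates number at most $\lfloor C/2\rfloor$. By (A4), the total variation distance between the two laws is thus at most $\min\{1,\lfloor C/2\rfloor\lambda_\eta\delta_i\}$. Hence $|\mathbb ER^\circ(w)-\mathbb ER_S(w)|\le\Delta_\eta$ for each $w$.

Put $r=(1+a)/(1-a)$ and $E'=E/(1-a)$. For every $w$,

$$R_P\le\Delta_l+r\,\mathbb ER^\circ+E'\le r\Delta+r\,\mathbb ER_S+E'\le r^2(R_S+\Delta)+(1+r)E',$$

$$R_S\le r\,\mathbb ER_S+E'\le r\Delta_\eta+r\,\mathbb ER^\circ+E'\le r^2(R_P+\Delta)+(1+r)E'.$$

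Since $r\le1+2\alpha/7$, we have $r^2\le1+\alpha$. This proves (2) in both directions. For (3), note that $\Psi(1)\le\Xi$ and that $\Gamma\le Lq_{[h]}$ when $\alpha=1$. ∎

*Proof of Theorem 3.2.* Let $\mathcal W=\mathcal Y^m$, $l(x,c;w)=\rho(x,\{j:w_j=c\})$ and $\hat w=\tilde y$. This is the model (4). It satisfies (A2)–(A3) and has zero training loss.

Call a sample *free* if its label is not shared with the coreset. Cluster $j$ has $u_j'\ge u_j/2$ free samples. The largest of $\Delta_l$, $\Delta_\eta$, $\Xi$ and $Lq_{[h]}$ is at least a quarter of their sum. We choose $\eta$ according to which is largest.

**Case $\Delta_l$.** Take any constant $\eta$. Since representatives are nearest points, sample $i$ has loss at least $\rho(x_i,s_{j_i})$. So $R_P(\hat w)\ge\Delta_l$ always.

**Case $\Delta_\eta$.** Let $b=\lfloor C/2\rfloor$ and $g(x)=\min\{1,b\lambda_\eta\operatorname{dist}(x,S)\}$. Set $\eta_c=(1-g)/b$ for $c\le b$, $\eta_c=g/b$ for $b<c\le2b$, and $\eta_c=0$ otherwise. Each $\eta_c$ is $\lambda_\eta$-Lipschitz.

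No coreset label exceeds $b$, so $R_P(\hat w)\ge LV/n$, where $V=|\{i:y_i>b\}|$. This is a sum of independent indicators with mean $\mu=n\Delta_\eta/L\ge nq_{[h]}\ge1$. The Paley–Zygmund inequality gives

$$\Pr\{V\ge\mu/2\}\ge\frac{\mu^2}{4(\mu^2+\mu)}\ge\frac18.$$

On this event, $R_P(\hat w)\ge\Delta_\eta/2$.

**Case $\Xi$.** Take optimal sets $A_c$, numbered so that $A_C$ contributes least. Write $r_j=\rho(s_j,A_c\setminus\{j\})$ for $j\in A_c$. For $j\in A_c$ with $c<C$, let $\eta$ be uniform on $\{c,C\}$ throughout the Voronoi cell of $s_j$. Elsewhere, let the label be $C$. As $\eta$ is constant on each Voronoi cell, (A4) holds.

Let $j\in A_c$ with $c<C$, and suppose $\tilde y_j=C$. Then $T_c\subseteq A_c\setminus\{j\}$. Every $x_i$ in cluster $j$ satisfies $\|s_j-s_{j'}\|\le2\|x_i-s_{j'}\|$ for all $j'$. So its loss is at least $r_j/2$ if $y_i=c$.

For a free sample, the event $\{\tilde y_j=C,\ y_i=c\}$ has probability $1/4$. Let $Z$ be the sum of $r_j/(2n)$ over the free samples for which this event occurs. Then $R_P(\hat w)\ge Z$, $0\le Z\le M$ and $\mathbb EZ=M/4$, where

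$$M=\sum_{c<C}\sum_{j\in A_c}\frac{u_j'r_j}{2n}\ge\frac\Xi8.$$

Markov's inequality applied to $M-Z$ gives $\Pr\{Z\ge M/8\}\ge1/7$. On this event, $R_P(\hat w)\ge\Xi/64$.

**Case $Lq_{[h]}$.** Since $\gamma<1/8$, we have $h\ge4$, so $q_{[h-2]}\ge q_{[h]}/2$. Let $\eta$ be uniform on $\{1,2\}$ in the Voronoi cells of the $\min\{h-2,m\}$ heaviest points. Elsewhere, let the label be $2$.

With probability at least $2^{-(h-2)}$, the set $T_1$ is empty. Independently, with probability at least $1/2$, at least half of the free samples in these cells have label $1$. Thus $R_P(\hat w)\ge Lq_{[h]}/8$ with probability at least $2^{-(h-1)}>\gamma$.

In every case, $R_P(\hat w)$ is at least $1/64$ of the largest term with probability exceeding $\gamma$. ∎

*Proof of Corollary 3.3.* Fix disjoint sets $A_c$, and write $r_j=\rho(s_j,A_c\setminus\{j\})$ for $j\in A_c$.

(a) Sets with one element contribute at most $L\theta$ in total. In a larger set, draw an open ball around each point, with radius half the Euclidean distance to its nearest neighbor in the set. These balls are disjoint and lie in a ball of radius $2R$. Comparing volumes gives $\sum_{j\in A_c}r_j^d\le(4\lambda_lR)^d$.

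For $\tau>0$ we have $(r-\tau)_+\le r^d\tau^{1-d}$. Hence

$$\xi(\tau)\le L\theta+\theta(4\lambda_lR)^d\tau^{1-d}.$$

If $k\theta\le1$, take $\tau=4\lambda_lR(k\theta)^{1/d}$. Otherwise take $\tau=L$, where $\xi$ vanishes. In both cases $\Xi_k\le(8\lambda_lR+L)(k\theta)^{1/d}$. Summing $2^{-i(1-2/d)}$ over $0\le i\le\log_2(1/\alpha)$ gives the claim.

(b) Order $A_c$ along the path. If $|A_c|\ge2$, bound each $r_j$ by $\lambda_l$ times the gap to an adjacent member. Each gap is used at most twice, and the gaps sum to at most $\ell$. In all cases $\sum_{j\in A_c}r_j\le L+2\lambda_l\ell$.

(c) In each nonempty $A_c\cap g$, take a point closest to $a_g$. It contributes at most $L\max_{j\in g}q_j$. Every other $j\in A_c\cap g$ is within distance $2\|s_j-a_g\|$ of that point. Sum over $c$ and $g$. ∎

*Proof of Theorem 4.1.* If group $g$ has $m_g$ blocks, the first $m_g-1$ are complete. Hence$$\kappa m_g(m_g-1)/2<n_g.\tag{8}$$

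Thus $m_g\le1+\sqrt{2n_g/\kappa}$, which gives the sample count.

If $m_g=1$, the only weight in the group is $n_g\le\sqrt{\kappa n_g}$. If $m_g\ge2$, then (8) bounds each weight by $\kappa m_g\le2\sqrt{\kappa n_g}$. Consequently $q_{[h]}\le2h\sqrt{\kappa/n}$, and Corollary 3.3(c) gives

$$\Xi\le2\lambda_l(\delta_0+\bar e)+2LCH\sqrt{\kappa/n}.\tag{9}$$

By the triangle inequality, $\delta_i\le2\delta_0+e_i+e_i'$. So $\Delta\le(\lambda_l+\lambda_\eta LC)(2\delta_0+\bar e)$. Substituting these bounds and $\Psi(\alpha)\le2\Xi/\alpha$ into (2) completes the proof. ∎
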